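# Near-Linear Time ε-Approximate Bipartite Geometric Matching by Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A,B\subset\mathbb R^d$ be sets of $n$ points each, with $d$ fixed, and let $0<\varepsilon\le 1$. Sharathkumar and Agarwal proved that a perfect matching whose $L_p$-cost is at most $1+\varepsilon$ times the optimum can be found, with high probability, in $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time. We give a short, self-contained proof of this theorem. Our algorithm is deterministic and takes $O(n\varepsilon^{-3d-3}\log^6(n/\varepsilon))$ time on a real RAM. It routes an arbitrary matching through a sparse graph, and then pushes flow around cycles of three or four edges for as long as this noticeably lowers a smoothed cost. Every cycle of the graph is a sum of such short cycles, with only a logarithmic increase in total length. It follows that the search ends at a nearly optimal flow, which we round to a matching.

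## 1 Introduction

Let $A,B\subset\mathbb R^d$ with $|A|=|B|=n$, and let $\|ab\|$ denote the $L_p$-distance between $a$ and $b$, where $1\le p\le\infty$. A *perfect matching* is a set $M\subseteq A\times B$ in which each point occurs exactly once. Its *cost* is $w(M)=\sum_{(a,b)\in M}\|ab\|$. Let $M_{\rm OPT}$ be a perfect matching of least cost. We call $M$ *$\varepsilon$-approximate* if $w(M)\le(1+\varepsilon)w(M_{\rm OPT})$, and we wish to compute such a matching in near-linear time. Throughout, $d$ is a constant. We work on a real RAM in which arithmetic, square roots, floors and distance evaluations take unit time.

**Previous work.** Varadarajan and Agarwal [18] computed an $\varepsilon$-approximate matching in the plane in $O((n/\varepsilon)^{3/2}\log^5 n)$ time. Sharathkumar and Agarwal [16] gave the first algorithm with running time $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$. They perturb distances using a randomly shifted quad-tree, group the matched edges into cliques, and penalize all other edges. They then show that augmentation creates no negative cycle although the penalties change, and they find augmenting paths with a dynamic shortest-path structure. This approach was later accelerated [2] and derandomized [1].

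A second family of proofs solves a minimum-cost flow problem on a sparse graph. Khesin *et al.* [13] build a preconditioner from a random quad-tree and apply Sherman's framework [17], which calls a multiplicative-weights solver repeatedly and then repairs the remaining infeasibility. Fox and Lu [7] make this deterministic by simulating the random shift inside the preconditioner. They obtain $O(n\varepsilon^{-d-2}\log^5 n\log\log n)$ time, even for the transportation problem. Zuzic [20] simplified the framework to the boosting of an approximate dual solver, and Agarwal *et al.* [3] gave a geometric solver of this kind. One can also run a general flow algorithm on a spanner, such as the approximation scheme of Fox [6] or the exact algorithm in a recent preprint of Wice [19]. The work then lies in that algorithm.

**Our Results.** We prove that, for $0<\varepsilon\le1$, an $\varepsilon$-approximate matching can be computed deterministically in $O(n\varepsilon^{-3d-3}\log^6(n/\varepsilon))$ time, under any $L_p$-norm and with no assumption on the spread of the points. This implies the main theorem of [16]. The bound does not improve on [7]; the contribution is the proof.

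Compared with the first family, we need no augmenting paths and no shortest-path structure. Compared with the second, we keep the sparse graph and the final rounding, but replace the preconditioner or dual solver, the boosting and the repair step by one local rule. The flow is always feasible, and no outside theorem is used. The proof has three parts.

- We build a spanner of small degree on the input points. We show that each of its cycles is a sum of cycles with at most four edges, whose total length is larger by only a logarithmic factor (Sections 2, 3).
- We smooth the cost of a flow and improve it on these short cycles only. Taylor's formula bounds the number of steps. Convexity and the decomposition above show that the result is nearly optimal (Section 4).
- We round the flow and shortcut it to a matching (Section 5).

Several tools are borrowed. The graph is a quad-tree version of the net-tree spanner [9], close to the graph in [7]. Reductions to bounded spread appear in [11, 1]. Improving a flow along cycles goes back to Klein [14], and our step resembles the cycle update of Kelner *et al.* [12] for electrical flows. Smoothing [15] and the analysis of a coordinate-descent step are standard; see [4] for greedy coordinate descent in optimal transport with additive error. Lemma 4 is akin to the linear isoperimetric inequality in hyperbolic spaces [10], and it plays the role that a representation of potentials by cuts plays in [19]. The rounding is the Euler-partition method [8, 5]. Shortcutting is used in [13, 7]; we do it in minimum-degree order, which avoids the search trees of [7]. What is new, to our knowledge, is that local search on short cycles suffices for this problem.

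## 2 Approximating the $L_p$-norm

We assume $\varepsilon\le1/10$ and obtain a factor $1+O(\varepsilon)$, which suffices after dividing $\varepsilon$ by a constant. Besides the triangle inequality, we use only that $\|x\|_\infty\le\|x\|_p\le d\|x\|_\infty$. Let $[\Delta]=\{0,\dots,\Delta-1\}$. The following routine reduction is proved in the appendix.

**Lemma 1** *In $O(n\log^2 n)$ time, one can either find a perfect matching of cost $0$, or split $(A,B)$ into instances $(A_j,B_j)$ with $|A_j|=|B_j|$ and map each to a pair of multisets in $[\Delta]^d$, where $\Delta=O(n^4/\varepsilon)$. In the second case, any $\varepsilon$-approximate matchings of these pairs together give a $4\varepsilon$-approximate matching of $A,B$.*

From now on, $A$ and $B$ are multisets of size $n$ in $[\Delta]^d$, with $\Delta=2^h$. Put $L=\log_2(2n\Delta)$. Let $V$ be the set of occupied locations. The *supply* $s(v)$ of $v\in V$ is the number of points of $A$ at $v$ minus the number of points of $B$ at $v$. We assume that some supply is nonzero, since otherwise we can match coincident points at no cost.

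**The graph.** For $0\le i\le h$, let $G_i$ be the grid of side length $2^i$ in which $u$ lies in the cell with index $\lfloor u/2^i\rfloor\in\mathbb Z^d$. The *leader* of a nonempty cell is its lexicographically smallest point of $V$. Let $u_i$ be the leader of the cell of $G_i$ containing $u$. Thus $u_0=u$, and a leader at one level is a leader at all lower levels.

Set $\mu=\lceil16d/\varepsilon\rceil$. Two cells of $G_i$ are *near* if their indices differ by at most $\mu$ in every coordinate. The parents of near cells are near or equal, and we regard a cell as near itself. Let $H=(V,E)$ be the simple graph that joins, for every $i$, the leaders of any two distinct nonempty near cells of $G_i$. Such a *level-$i$ edge* $e$ has length
$$\|e\|\le d(\mu+1)2^i. \tag{1}$$
Every degree is at most $D=(2\mu+1)^dL=O(\varepsilon^{-d}L)$, so $m=|E|\le nD$. Sorting the cells of each grid and using binary search, we build $H$ in $O(nDL)$ time.

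We allow a step of a walk to stay in place. The level-$i$ leaders $u_i$ and $u_{i+1}$ share a cell of $G_{i+1}$, so they are equal or joined by a level-$i$ edge. Hence $u_0,u_1,\dots,u_k$ is a walk in $H$, and its length is
$$\sum_{i<k}\|u_iu_{i+1}\|\le\sum_{i<k}d\,2^{i+1}=2d(2^k-1). \tag{2}$$

For $u,v\in V$, let $\lambda=\lambda(u,v)\le h$ be the lowest level at which their cells are near. If $\lambda\ge1$, their cells in $G_{\lambda-1}$ are not near, so $\|uv\|>\mu2^{\lambda-1}$. In every case, therefore,
$$2^{\lambda(u,v)}-1\le 2\|uv\|/\mu. \tag{3}$$
For $\lambda\le i\le h$, define the walk
$$\pi_i(u,v)=\langle u_0,u_1,\dots,u_i,v_i,\dots,v_1,v_0\rangle,$$
and let $\pi(u,v)=\pi_{\lambda}(u,v)$.

**Flows.** Orient the edges of $H$ arbitrarily. A *flow* is a vector $f\in\mathbb R^E$, where a negative value means flow against the orientation. Its *cost* is the norm $w(f)=\sum_e\|e\|\,|f(e)|$. A flow is *feasible* if the net outflow of each vertex $v$ is $s(v)$, and it is a *circulation* if all net outflows are zero. A feasible flow costs at least $1$, because some supply is a nonzero integer and all edges have length at least $1$.

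We identify a walk with the flow that sends one unit along each of its steps. The cost of this flow is at most the length of the walk, and $\pi(v,u)=-\pi(u,v)$.

**Lemma 2** *For all $u,v\in V$, $w(\pi(u,v))\le(1+\varepsilon)\|uv\|$. If $uv\in E$, then $\pi(u,v)$ is the unit flow from $u$ to $v$ on that edge.*

**Proof:** By (2) and (3), the walks from $u$ to $u_\lambda$ and from $v$ to $v_\lambda$ each have length at most $4d\|uv\|/\mu\le\varepsilon\|uv\|/4$. So $\|u_\lambda v_\lambda\|\le(1+\varepsilon/2)\|uv\|$, and the first claim follows. If $uv$ is a level-$j$ edge, then $\lambda\le j$, and $u_i=u$ and $v_i=v$ for all $i\le j$. $\square$

Consequently, a perfect matching $M$ gives a feasible integral flow $f_M=\sum_{(a,b)\in M}\pi(a,b)$ with $w(f_M)\le(1+\varepsilon)w(M)$.

## 3 Short Cycles

A *short cycle* is a simple cycle of $H$ with three or four edges, traversed in either direction. As a flow, a closed walk of at most four steps is either zero or a short cycle. We now express every circulation through short cycles. This expression is needed only in the analysis and is never computed.

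**Lemma 3** *Let $u,v,z\in V$ and $\rho=\|uv\|+\|vz\|+\|zu\|$. Then $\pi(u,v)+\pi(v,z)+\pi(z,u)$ is a sum of short cycles whose costs add up to at most $20d\rho$.*

**Proof:** Let $k$ be the largest of $\lambda(u,v)$, $\lambda(v,z)$ and $\lambda(z,u)$. No side of the triangle exceeds $\rho/2$, so (3) gives $2^k-1\le\rho/\mu$.

We raise the three walks to level $k$. For $\lambda(u,v)\le i<k$,
$$\pi_i(u,v)-\pi_{i+1}(u,v)=\langle u_i,v_i,v_{i+1},u_{i+1},u_i\rangle .$$
This closed walk has three steps at level $i$ and one at level $i+1$. By (1), its length is at most $5d(\mu+1)2^i\le6d\mu2^i$. Summing over $i$, we see that $\pi(u,v)-\pi_k(u,v)$ is a sum of short cycles of total cost at most $6d\mu(2^k-1)\le6d\rho$. The same holds for the other two pairs. What remains is
$$\pi_k(u,v)+\pi_k(v,z)+\pi_k(z,u)=\langle u_k,v_k,z_k,u_k\rangle .$$
By (2), this walk has length at most $\rho+12d(2^k-1)\le2\rho$. The total is at most $18d\rho+2\rho\le20d\rho$. $\square$

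**Lemma 4** *Let $\kappa=40dL$. Every circulation $g$ can be written as $g=\sum_Cx_CC$, where $C$ ranges over short cycles, $x_C\ge0$, and $\sum_Cx_Cw(C)\le\kappa\,w(g)$.*

**Proof:** By repeatedly subtracting a cycle that follows the direction of the flow, write $g$ as a positive combination of simple cycles. Nothing cancels in this combination, so the costs of its terms add up to $w(g)$. It therefore suffices to treat the case in which $g$ is one simple cycle.

For a cyclic sequence $P$ of vertices, or *polygon*, let $\pi(P)$ be the sum of $\pi(u,v)$ over its consecutive pairs. Start with the vertex sequence $P$ of $g$. Its perimeter is $w(g)$, and $\pi(P)=g$ by Lemma 2. Deleting a vertex $v$ that lies between $u$ and $z$ subtracts $\pi(u,v)+\pi(v,z)+\pi(z,u)$ from $\pi(P)$, and it does not increase the perimeter of $P$. The triangle $uvz$ has perimeter at most $2(\|uv\|+\|vz\|)$.

In one round, delete the vertices in even positions. No two of them are consecutive, so the perimeters of their triangles add up to at most $2w(g)$. By Lemma 3, the round subtracts short cycles of total cost at most $40d\,w(g)$. A round reduces $r\ge3$ vertices to $\lceil r/2\rceil$. After at most $\log_2|V|\le L$ rounds, two vertices $u,v$ remain, and then $\pi(P)=\pi(u,v)+\pi(v,u)=0$. $\square$

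## 4 Algorithm

The algorithm maintains a feasible flow $f$. Initially $f=f_M$ for an arbitrary perfect matching $M$, so $w(f)\le2dn\Delta$. Set $\eta=\varepsilon/\kappa$.

We proceed in phases. At the start of a phase, let $W=w(f)$ and $\sigma=\varepsilon W/m$. For the duration of the phase, the *smoothed cost* of a flow $g$ is
$$\Phi(g)=\sum_{e\in E}\psi\big(\|e\|\,g(e)\big),\qquad\text{where }\psi(x)=\sqrt{x^2+\sigma^2}.$$
We have $0<\psi''\le1/\sigma$ and $|x|\le\psi(x)\le|x|+\sigma$. So $\Phi$ is convex, and
$$w(g)\le\Phi(g)\le w(g)+\varepsilon W. \tag{4}$$
Call a short cycle $C$ *improving* if $\nabla\Phi(f)\cdot C<-\eta\,w(C)$. This condition involves only the values of $f$ on $C$, so it can be tested in constant time. The phase repeats the following step until no improving cycle is left.

> PUSH: Choose any improving cycle $C$. Let $\alpha$ be the number of the form $2^j$, $j\in\mathbb Z$, with $\eta\sigma/2<\alpha\,w(C)\le\eta\sigma$. Replace $f$ by $f+\alpha C$.

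If $w(f)<W/2$ at the end of the phase, we start another phase. Otherwise we return $f$. Since every feasible flow costs at least $1$, there are $O(L)$ phases.

**Cost of the flow.** Lemma 4 turns the local stopping condition into a global guarantee.

**Lemma 5** *The returned flow $f$ satisfies $w(f)\le(1+8\varepsilon)w(M_{\rm OPT})$.*

**Proof:** Consider the last phase, and let $f^*=f_{M_{\rm OPT}}$. Write the circulation $f^*-f$ as $\sum_Cx_CC$ according to Lemma 4. Since $\Phi$ is convex and no short cycle is improving,
$$\Phi(f)-\Phi(f^*)\le-\nabla\Phi(f)\cdot(f^*-f)\le\eta\sum_Cx_Cw(C)\le\varepsilon\,w(f^*-f)\le\varepsilon w(f^*)+\varepsilon w(f).$$
By (4), the left side is at least $w(f)-w(f^*)-\varepsilon W$. Also $W\le2w(f)$, because this phase is the last. Hence
$$(1-3\varepsilon)w(f)\le(1+\varepsilon)w(f^*)\le(1+\varepsilon)^2w(M_{\rm OPT}).$$
Finally, $(1+\varepsilon)^2\le(1-3\varepsilon)(1+8\varepsilon)$ for $\varepsilon\le1/10$. $\square$

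**Running time.** The guaranteed gain of a push does not depend on the length of its cycle.

**Lemma 6** *A phase performs at most $8m/(\varepsilon\eta^2)=O(m\varepsilon^{-3}L^2)$ pushes.*

**Proof:** Consider a push and let $x=\alpha\,w(C)$, so that $\eta\sigma/2<x\le\eta\sigma$. By Taylor's formula and $\psi''\le1/\sigma$,
$$\Phi(f+\alpha C)-\Phi(f)\le\alpha\,\nabla\Phi(f)\cdot C+\frac{\alpha^2}{2\sigma}\sum_{e\in C}\|e\|^2\le-\eta x+\frac{x^2}{2\sigma}\le-\frac{\eta x}{2}\le-\frac{\eta^2\sigma}{4}.$$
By (4), $\Phi(f)$ is at most $2W$ at the start of the phase, and it is never negative. So there are at most $8W/(\eta^2\sigma)=8m/(\varepsilon\eta^2)$ pushes. $\square$

To find improving cycles, we keep a list of edges, which holds all of $E$ at the start of a phase. We remove an edge from the list and test all short cycles through it. This takes $O(D^2)$ time: mark the neighbors of one endpoint, and scan the paths of at most two edges from the other. If some cycle is improving, we push along it once and add all its edges to the list.

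A push affects only the cycles that share an edge with the pushed cycle. Thus every improving cycle always has an edge on the list, and the phase is over when the list is empty. The number of removals is at most $m$ plus four times the number of pushes.

Since $1\le W\le2dn\Delta$, $1\le w(C)\le4d\Delta$ and $1\le m\le2n^2$, every step size satisfies
$$|\log_2\alpha|=O(L+\log(1/\varepsilon))=O(D). \tag{5}$$
So $\alpha$ can be found in $O(D)$ time by doubling or halving. All phases together take time
$$O(L\cdot m\varepsilon^{-3}L^2\cdot D^2)=O(n\varepsilon^{-3d-3}L^6).$$

## 5 Recovering the Matching

The initial flow is integral. By (5), all values of the returned flow are therefore multiples of $2^{-k}$ for some $k=O(D)$. We first make this flow integral and then turn it into a matching.

**Rounding.** We remove the fractional bits one at a time.

**Lemma 7** *A feasible flow $f$ whose values are multiples of $2^{-k}$ can be turned, in $O(km)$ time, into a feasible integral flow of no greater cost.*

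**Proof:** Suppose $k\ge1$, and call an edge $e$ *odd* if $2^kf(e)$ is odd. The net outflow of $2^kf$ at $v$ is the even number $2^ks(v)$. So each vertex meets an even number of odd edges, and we can partition the odd edges into cycles in $O(m)$ time.

On each such cycle $C$ we have $|f(e)|\ge2^{-k}$, so $w(f+tC)$ is an affine function of $t$ for $|t|\le2^{-k}$. Hence one of the two flows $f\pm2^{-k}C$ costs no more than $f$, and we replace $f$ by it. Once all the cycles are treated, every value is a multiple of $2^{-(k-1)}$. Repeat with $k-1$ in place of $k$. $\square$

**Shortcutting.** We now leave $H$ and allow flow between any two points of $V$.

**Lemma 8** *From a feasible integral flow $f$, a perfect matching of cost at most $w(f)$ can be computed in $O(mL^2)$ time.*

**Proof:** Store $f$ in adjacency lists as at most $m$ directed arcs, each carrying a positive integer amount. Parallel arcs are allowed. To *clear* a vertex $v$, repeat the following step while $v$ has both an incoming arc $(u,v)$ and an outgoing arc $(v,z)$. Let $x$ be the smaller of their amounts. Subtract $x$ from both, delete any arc that becomes empty, and, unless $u=z$, create an arc $(u,z)$ with amount $x$.

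A step preserves all net outflows, and by the triangle inequality it does not increase the cost. It lowers the degree of $v$ and does not increase the number of arcs. A vertex gains an outgoing (incoming) arc only if it already had one, so a cleared vertex stays cleared.

We process every vertex once, always clearing an unprocessed vertex of minimum current degree. When $r$ vertices are unprocessed, this degree is at most $2m/r$. The total number of steps is thus at most $\sum_{r\le2n}2m/r=O(mL)$. With the degrees kept in a heap, each step takes $O(L)$ time.

In the end, no vertex has both incoming and outgoing arcs. So the arcs at $v$ carry $|s(v)|$ units in total, outward if $s(v)>0$ and inward if $s(v)<0$. For each arc $(u,z)$ with amount $x$, match $x$ unused points of $A$ at $u$ to $x$ unused points of $B$ at $z$. Each location is left with equally many points of $A$ and $B$, and we match these at no cost. $\square$

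The times for building $H$, rounding and shortcutting are all dominated by the time for the phases. Combining Lemmas 5–8 and dividing $\varepsilon$ by a constant gives the following.

**Theorem 1** *Fix $d$. For multisets $A,B$ of $n$ points each in $[\Delta]^d$, any $L_p$-norm and $0<\varepsilon\le1$, an $\varepsilon$-approximate matching can be computed deterministically in $O(n\varepsilon^{-3d-3}\log^6(n\Delta))$ time on a real RAM.*

If $A$ and $B$ are sets, then $n\le\Delta^d$, and the bound is $O(n\,\mathrm{poly}(\log\Delta,1/\varepsilon))$. For arbitrary points, we apply Theorem 1 to each instance produced by Lemma 1.

**Theorem 2** *Fix $d$. For sets $A,B\subset\mathbb R^d$ of $n$ points each, any $L_p$-norm and $0<\varepsilon\le1$, an $\varepsilon$-approximate matching can be computed deterministically in $O(n\varepsilon^{-3d-3}\log^6(n/\varepsilon))=O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time on a real RAM.*

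## A Appendix

**Proof of Lemma 1.** Sort the $2n$ points by each coordinate, and call the difference between two consecutive values a *gap*. For $t\ge0$, cut space by an axis-orthogonal hyperplane through every gap larger than $t$. This partitions the points into *$t$-groups*. Points of one group differ by at most $2nt$ in each coordinate, while points of different groups are more than $t$ apart. A group is *balanced* if it has equally many points of $A$ and $B$.

Among the candidates consisting of $0$ and all the gaps, let $t$ be the smallest for which every $t$-group is balanced. Groups only merge as $t$ grows, and the largest candidate gives a single group. So binary search finds $t$ in $O(n\log^2n)$ time.

Matching arbitrarily within the $t$-groups costs at most $U=2dn^2t$. If $t=0$, we return this matching. Otherwise, the preceding candidate $t'$ has an unbalanced group, and some edge of $M_{\rm OPT}$ leaves that group. This edge spans a gap larger than $t'$, hence a gap of at least $t$. Thus
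$$t\le w(M_{\rm OPT})\le U.$$

In particular, no edge of $M_{\rm OPT}$ joins two different $U$-groups. So the $U$-groups are balanced, and we take them as the instances $(A_j,B_j)$. Round every coordinate down to a multiple of $\delta=\varepsilon t/(dn)$. After scaling by $1/\delta$ and translating, each instance lies in $[\Delta]^d$ for a power of two $\Delta=O(nU/\delta)=O(n^4/\varepsilon)$.

Rounding changes each coordinate difference by less than $\delta$. It therefore changes the cost of any perfect matching by at most $nd\delta=\varepsilon t\le\varepsilon w(M_{\rm OPT})$. In the original scale, the optimal costs of the rounded instances thus add up to at most $(1+\varepsilon)w(M_{\rm OPT})$. The union of $\varepsilon$-approximate matchings of these instances, measured on the original points, costs at most
$$\big((1+\varepsilon)^2+\varepsilon\big)w(M_{\rm OPT})\le(1+4\varepsilon)w(M_{\rm OPT}).\qquad\square$$
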